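\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\ba}{\mathbf a}
\newcommand{\bp}{\mathbf p}
\newcommand{\bu}{\mathbf u}
\newcommand{\bB}{\mathbf B}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\Vd}{\mathcal V^N_{\mathrm{dist}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[A short proof of Devey's estimate]{A short proof of Devey's estimate for
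distributed controls with interaction through controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ cooperating agents who steer the drifts of independent Brownian
motions. They pay a quadratic control cost, a convex coupling cost on the
controls, and a convex terminal cost $g^N$ with bounded first and second
derivatives. For pairwise and empirical-average couplings, and initial laws
satisfying a Poincar\'e inequality, Devey bounded the gap between the distributed
and full-information value functions. Her bound is of order $N^{-1/2}$ when all
blocks of the Hessian of $g^N$, diagonal ones included, are of order $N^{-2}$. We
prove her theorem in full by showing that the best constant control already
satisfies her estimate. The proof uses convexity, the completion of a square and
the Gaussian Poincar\'e inequality. It applies to every convex $C^1$ coupling
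cost. Under the same conditions on $g^N$ and the initial law, it improves the
rate to $N^{-1}$, which is optimal.
\end{abstract}

\maketitle

\section{Introduction}

A planner who coordinates a large population, such as a fleet of flexible
electrical appliances, would like to avoid collecting the state of every agent
before each decision. It is then important to know how much is lost when agents
act on their own information only.

We study this question in the model of Devey \cite{Dev25}. Agent
$i\in\{1,\dots,N\}$ has a state in $\R^d$ with dynamics
\[
dX^i_s=\alpha^i(s,\bX_s)\,ds+dW^i_s ,
\]
and the population minimizes
\[
\E\Big[\int_0^T\Big(\frac1{2N}\sum_i|\alpha^i(s,\bX_s)|^2
+f^N(\alpha(s,\bX_s))\Big)ds+g^N(\bX_T)\Big].
\]
A \textbf{full-information control} may use the whole vector $\bX_s$. In a
\textbf{distributed control}, $\alpha^i$ uses only $s$ and $X^i_s$. The goal is
to bound the difference between the two optimal costs.

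\medskip
\noindent\textbf{Mean field theory and distributed controls.}
For exchangeable agents, nearly optimal distributed controls are classically
obtained from a mean field limit \cite{HMC06,LL07,CD18}. More recent work
estimates the gap directly at fixed $N$. S\'eguret et al.\ \cite{SAB+23} do so for
aggregative costs. Lacker, Mukherjee and Yeung \cite{LMY24} treat a quadratic
control cost with a convex terminal cost. Jackson and Lacker \cite{JL25} develop
a general theory for convex problems with interaction through the states.

Devey \cite[Theorem 2.5]{Dev25} adapts the method of \cite{JL25} to pairwise and
empirical-average interactions through the controls. Her proof compares two
Hamilton--Jacobi equations on a space of vectors of measures. It requires
regularity of the value function, estimates on the maximizers of two
Hamiltonians, a Gronwall argument along a McKean--Vlasov flow, and the
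propagation of a Poincar\'e inequality by that flow.

\medskip
\noindent\textbf{Our work and contribution.}
We give a proof of Devey's theorem that needs none of these steps. Her estimate
involves all the blocks $D_{ij}g^N$ of the Hessian, including those with $i=j$.
It therefore measures how far $g^N$ is from being affine, and for an affine
terminal cost a constant control is optimal, whatever the convex function $f^N$.

So we linearize the cost at the best constant control. By the first-order
condition, the gradient of the running cost cancels the mean of the gradient of
$g^N$. Only the fluctuation of $Dg^N$ remains, and completing a square bounds the
gap by its variance. Assume that $f^N$ is convex and $C^1$, that $g^N$ is convex
with bounded first and second derivatives, and that the initial law has
Poincar\'e constant $c_p$. We obtain
\begin{equation}\label{eq:intro}
0\le \Vd(t,\bmu)-\mathcal V^N(t,\bmu)
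\le\frac N2\,(T-t)(c_p+T-t)\sum_{i,j=1}^N\|D_{ij}g^N\|_\infty^2 .
\end{equation}
The right-hand side does not depend on $f^N$ and is at most Devey's bound. It is
of order $N^{-1}$ when $\max_{i,j}\|D_{ij}g^N\|_\infty=O(N^{-2})$ and $c_p$ stays
bounded. The only outside result that we use is the Gaussian Poincar\'e
inequality.

\medskip
\noindent\textbf{Origin of the ideas.}
The comparison with deterministic controls is due to Lacker, Mukherjee and Yeung
\cite[Proposition 1.6 and Remark 2.16]{LMY24}, which is the closest earlier work.
Their result gives \eqref{eq:intro} for $f^N=0$, $d=1$ and a deterministic
initial state. It relies on an entropy formulation of the problem that is
specific to a purely quadratic running cost. Jackson and Lacker
\cite[Section 1.4]{JL25} point out that small second derivatives, diagonal ones
included, should make deterministic controls nearly optimal. They expect such a
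bound for quadratic control costs, and leave the non-quadratic case open.

Our lower bound on the value is the classical estimate of a strongly convex
function by its gradient \cite[Section 9.1.2]{BV04}, applied path by path.
Pathwise bounds obtained by linearization also underlie the gradient penalties of
Brown and Smith \cite{BS14}. What we add is the observation that this elementary
estimate can replace the entropy formulation, and that it absorbs the coupling
$f^N$ with no error at all.

\medskip
\noindent\textbf{Outline of the paper.}
Section \ref{sec:main} contains the setting and the theorem. Section
\ref{sec:prelim} gives two short lemmas. Section \ref{sec:proof} proves the
theorem and ends with an example showing that the rate $N^{-1}$ is attained.

\section{Hypotheses and Main Theorem}\label{sec:main}

Let $W^1,\dots,W^N$ be independent $d$-dimensional Brownian motions with respect
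to a filtration $(\mathcal F_s)_{0\le s\le T}$, and put $\bW=(W^1,\dots,W^N)$. We
write $\|\cdot\|$ for the Euclidean norm of $(\R^d)^N$. As in \cite{Dev25},
$\|D_{ij}g^N\|_\infty$ is the supremum of the Frobenius norm of the $d\times d$
block $D_{ij}g^N$ of the Hessian. A vector $\bmu\in\mathcal P_2(\R^d)^N$ of
probability measures with finite second moments is identified with the product
measure $\mu^1\otimes\dots\otimes\mu^N$.

Let $\mathcal A$ be the set of measurable maps
$\alpha:[0,T]\times(\R^d)^N\to(\R^d)^N$ for which the equation
\begin{equation}\label{eq:state}
d\bX_s=\alpha(s,\bX_s)\,ds+d\bW_s,\qquad s\in[t,T],
\end{equation}
has a unique strong solution from the initial conditions considered below, with
$\E\int_t^T\|\alpha(s,\bX_s)\|^2ds<\infty$. Let
$\mathcal A_{\mathrm{dist}}\subset\mathcal A$ consist of the controls such that
each $\alpha^i$ depends only on $(s,x^i)$. Every vector $\ba\in(\R^d)^N$, viewed
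as a constant control, belongs to $\mathcal A_{\mathrm{dist}}$.

Set
\[
L(\ba):=\frac1{2N}\|\ba\|^2+f^N(\ba),\qquad
J(t,\bx,\alpha):=\E\Big[\int_t^TL(\alpha(s,\bX_s))\,ds+g^N(\bX_T)\Big],
\]
where $\bX$ solves \eqref{eq:state} with $\bX_t=\bx$. We write
$J(t,\bmu,\alpha)$ for the same expectation when $\bX_t=\bZ$, where $\bZ$ is
$\mathcal F_t$-measurable with law $\bmu$. Since $\bZ$ is independent of the
increments of $\bW$ after time $t$, conditioning on $\bZ$ gives
\begin{equation}\label{eq:cond}
J(t,\bmu,\alpha)=\int J(t,\bx,\alpha)\,\bmu(d\bx).
\end{equation}
The full-information value function, its lift, and the distributed value function
are
\begin{gather*}
V^N(t,\bx):=\inf_{\alpha\in\mathcal A}J(t,\bx,\alpha),\qquad
\mathcal V^N(t,\bmu):=\int V^N(t,\bx)\,\bmu(d\bx),\\
\Vd(t,\bmu):=\inf_{\alpha\in\mathcal A_{\mathrm{dist}}}J(t,\bmu,\alpha).
\end{gather*}

\begin{assumption}\label{hyp}
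The function $f^N:(\R^d)^N\to\R$ is convex and $C^1$. The function
$g^N:(\R^d)^N\to\R$ is convex and $C^2$, with bounded first and second
derivatives.
\end{assumption}

\begin{rmk}\label{rmk:devey}
This is weaker than \cite[Assumption 2.1]{Dev25}. There, $g^N$ is $C^2$ and
bounded from below, with $0\le D^2g^N\le\frac{C_G}NI$ and
$|D_ig^N|\le\frac{C_G}N$ for some $C_G>0$. The coupling is
\[
f^N(\ba)=f_0\Big(\frac1N\sum_ia^i\Big)
+\frac1{N^2}\sum_{i,j}\tilde h_{ij}(|a^i-a^j|),
\]
where, among other conditions, $f_0$ is convex and $C^2$, and each
$\tilde h_{ij}$ is convex, nondecreasing and $C^2$ with $\tilde h_{ij}'(0)=0$.
Each $\tilde h_{ij}(|\cdot|)$ is then convex and $C^1$, and hence so is $f^N$.
\end{rmk}

\begin{defn}[Poincar\'e inequality]
The measure $\bmu$ satisfies the Poincar\'e inequality with constant $c_p\ge0$ if
$\Var_{\bmu}(\varphi)\le c_p\int\|D\varphi\|^2\,d\bmu$ for every bounded
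Lipschitz function $\varphi:(\R^d)^N\to\R$.
\end{defn}

\begin{thm}\label{thm:main}
Let Assumption \ref{hyp} hold, let $t\in[0,T]$, and let
$\bmu\in\mathcal P_2(\R^d)^N$ satisfy the Poincar\'e inequality with constant
$c_p$. Put $S_N:=\sum_{i,j=1}^N\|D_{ij}g^N\|_\infty^2$. Then there is a constant
control $\ba^*\in(\R^d)^N$ such that
\begin{equation}\label{eq:main}
\begin{aligned}
0\le\Vd(t,\bmu)-\mathcal V^N(t,\bmu)
&\le J(t,\bmu,\ba^*)-\mathcal V^N(t,\bmu)\\
&\le\frac N2\,(T-t)(c_p+T-t)\,S_N .
\end{aligned}
\end{equation}
In particular, the following two statements hold.
\begin{enumerate}
\item If $\|D_{ij}g^N\|_\infty\le K_G/N^2$ for all $i,j\in\{1,\dots,N\}$, then
\[
0\le\Vd(t,\bmu)-\mathcal V^N(t,\bmu)\le\frac MN\le\frac M{\sqrt N},
\qquad M:=\frac{K_G^2\,T(c_p+T)}2 .
\]
\item With no such condition, and for any $C_G>0$,
\[
0\le\Vd(t,\bmu)-\mathcal V^N(t,\bmu)\le(T-t)K_g(t),
\]
where
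\begin{gather*}
K_g(t):=e^{\frac{3C_G}{2N}(T-t)}\sqrt{NC_pS_N}\,
\Big(2C_G+e^{\frac{3C_G}{2N}(T-t)}\sqrt{NC_pS_N}\Big),\\
C_p:=\frac{e^{2C_GT}-1}{2C_G}+c_p\,e^{2C_GT}.
\end{gather*}
\end{enumerate}
\end{thm}

\begin{rmk}
Items (1) and (2) contain the two assertions of \cite[Theorem 2.5]{Dev25}. The
first is the bound $M/\sqrt N$, under the hypothesis of item (1). The second is
the bound $(T-t)(K_f(t)+K_g(t))$, with the same $K_g(t)$ and an additional term
$K_f(t)\ge0$ that involves the derivatives of $f_0$ and of the pairwise costs.
Item (2) shows that this term can be dropped.
\end{rmk}

\begin{rmk}
As in \cite{Dev25}, the diagonal blocks $D_{ii}g^N$ enter both the hypothesis of
item (1) and the sum $S_N$. The estimates of \cite{JL25}, for interaction through
the states, involve only the blocks with $i\ne j$. We do not claim an estimate of
that type.
\end{rmk}

\section{Preliminary Results}\label{sec:prelim}

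In this section and in Subsections \ref{sec:lower} and \ref{sec:end}, the
hypotheses of Theorem \ref{thm:main} are in force. If $t=T$, all the costs in
\eqref{eq:main} equal $\int g^Nd\bmu$ and there is nothing to prove. We therefore
assume $t<T$ and write
\[
\tau:=T-t,\qquad \bB:=\bW_T-\bW_t .
\]
The vector $\bB$ is centered Gaussian with covariance $\tau I$, and is
independent of $\bZ$.

We first choose the constant control.

\begin{lem}\label{lem:const}
There is $\ba^*\in(\R^d)^N$ such that
\begin{equation}\label{eq:foc}
DL(\ba^*)=-\bp,\qquad\text{where}\quad
\bp:=\E\big[Dg^N(\bZ+\bB+\tau\ba^*)\big].
\end{equation}
\end{lem}

\begin{proof}
The cost of a constant control $\ba$ is
\[
J(t,\bmu,\ba)=\tau L(\ba)+\E\big[g^N(\bZ+\bB+\tau\ba)\big].
\]
Since $Dg^N$ is bounded and continuous, this is a $C^1$ function of $\ba$, and we
may differentiate under the expectation. It tends to $+\infty$ as
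$\|\ba\|\to\infty$, because the convex functions $f^N$ and $g^N$ lie above affine
functions. It thus has a minimizer $\ba^*$, where its gradient
$\tau(DL(\ba^*)+\bp)$ vanishes.
\end{proof}

The second lemma is the well-known fact that Poincar\'e constants add under
convolution. Its proof uses the Gaussian Poincar\'e inequality
\cite[Theorem 3.20]{BLM13}: for every $C^1$ function $\varphi$ with bounded
gradient,
\begin{equation}\label{eq:gauss}
\Var\varphi(\bB)\le\tau\,\E\|D\varphi(\bB)\|^2 .
\end{equation}

\begin{lem}\label{lem:poincare}
If $\varphi:(\R^d)^N\to\R$ is bounded and $C^1$ with bounded gradient, then
\[
\Var\varphi(\bZ+\bB)\le(c_p+\tau)\,\E\|D\varphi(\bZ+\bB)\|^2 .
\]
\end{lem}

\begin{proof}
The function $\psi(\bx):=\E[\varphi(\bx+\bB)]$ is bounded and Lipschitz, with
$D\psi(\bx)=\E[D\varphi(\bx+\bB)]$. By \eqref{eq:gauss} and the Poincar\'e
inequality for $\bmu$,
\begin{align*}
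\Var\varphi(\bZ+\bB)
&=\E\big[\Var(\varphi(\bZ+\bB)\mid\bZ)\big]+\Var\psi(\bZ)\\
&\le\tau\,\E\|D\varphi(\bZ+\bB)\|^2+c_p\,\E\|D\psi(\bZ)\|^2 .
\end{align*}
Jensen's inequality gives $\E\|D\psi(\bZ)\|^2\le\E\|D\varphi(\bZ+\bB)\|^2$.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

\subsection{A lower bound for $V^N$}\label{sec:lower}

\begin{prop}\label{prop:lower}
Let $\ba^*$ and $\bp$ be given by Lemma \ref{lem:const}. For every
$\bx\in(\R^d)^N$,
\[
V^N(t,\bx)\ge J(t,\bx,\ba^*)
-\frac{N\tau}2\,\E\big\|Dg^N(\bx+\bB+\tau\ba^*)-\bp\big\|^2 .
\]
\end{prop}

\begin{proof}
Take $\alpha\in\mathcal A$ and let $\bX$ solve \eqref{eq:state} with
$\bX_t=\bx$. Put
\[
\bu_s:=\alpha(s,\bX_s)-\ba^*,\qquad \bY:=\bx+\bB+\tau\ba^* .
\]
Then $\bY$ is the terminal state under the control $\ba^*$, and
$\bX_T=\bY+\int_t^T\bu_s\,ds$. The convexity of $f^N$ and $g^N$, together with
$DL(\ba^*)=-\bp$, gives
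\begin{align*}
L(\ba^*+\bu_s)&\ge L(\ba^*)-\bp\cdot\bu_s+\frac1{2N}\|\bu_s\|^2,\\
g^N(\bX_T)&\ge g^N(\bY)+Dg^N(\bY)\cdot\int_t^T\bu_s\,ds .
\end{align*}
We integrate the first inequality over $[t,T]$, add the second, and take
expectations. The right-hand sides are integrable, since $\bu$ is square
integrable and $Dg^N$ is bounded. This yields
\begin{equation}\label{eq:key}
J(t,\bx,\alpha)-J(t,\bx,\ba^*)\ge
\E\int_t^T\Big(\big(Dg^N(\bY)-\bp\big)\cdot\bu_s+\frac1{2N}\|\bu_s\|^2\Big)ds .
\end{equation}
Completing the square, we see that the integrand is at least
$-\frac N2\|Dg^N(\bY)-\bp\|^2$. This bound does not depend on $\alpha$, and we
conclude by taking the infimum over $\alpha\in\mathcal A$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:end}

\begin{proof}
By \eqref{eq:cond}, every $\alpha\in\mathcal A$ satisfies
$J(t,\bmu,\alpha)\ge\mathcal V^N(t,\bmu)$. Since
$\ba^*\in\mathcal A_{\mathrm{dist}}\subset\mathcal A$, this gives the first two
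inequalities in \eqref{eq:main}.

For the third, we integrate Proposition \ref{prop:lower} with respect to $\bmu$.
As $\bp$ is the mean of $Dg^N(\bZ+\bB+\tau\ba^*)$, we obtain
\[
J(t,\bmu,\ba^*)-\mathcal V^N(t,\bmu)
\le\frac{N\tau}2\sum_{i=1}^N\sum_{k=1}^d
\Var\big(\partial_{x^i_k}g^N(\bZ+\bB+\tau\ba^*)\big).
\]
We apply Lemma \ref{lem:poincare} to each function
$\partial_{x^i_k}g^N(\,\cdot+\tau\ba^*)$. The sum of the squared gradients of
these functions is the squared Frobenius norm of $D^2g^N(\,\cdot+\tau\ba^*)$,
which is at most $S_N$. The right-hand side is therefore at most
$\frac N2\tau(c_p+\tau)S_N$, and \eqref{eq:main} is proved.

Under the hypothesis of item (1), $S_N\le K_G^2/N^2$, which proves that item. For
item (2), the inequality $e^r\ge1+r$ gives $C_p\ge T+c_p$, so that
\[
K_g(t)\ge NC_pS_N\ge N(c_p+\tau)S_N . \qedhere
\]
\end{proof}

\subsection{Optimality of the rate}

This last subsection is not needed for the proof of Theorem \ref{thm:main}. It
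shows that the rate in item (1) cannot be improved, even under the assumptions of
\cite{Dev25}.

Take $d=1$, $t=0$, $\bmu=\delta_0^{\otimes N}$, $f^N=0$ and
\[
g^N(\bx)=G(\bar x),\qquad \bar x:=\frac1N\sum_ix^i,\qquad G(y):=\sqrt{1+y^2}-1 .
\]
Since $|G'|\le1$ and $0\le G''\le1$, those assumptions hold with $C_G=K_G=1$ and
$c_p=0$. Note also that $\frac{y^2}2-\frac{y^4}8\le G(y)\le\frac{y^2}2$.

\begin{prop}
In this example,
\[
\Vd(0,\bmu)-\mathcal V^N(0,\bmu)\ge\frac{T-\log(1+T)}{2N}-\frac{7T^2}{8N^2}.
\]
\end{prop}

\begin{proof}
Consider the full-information control $\alpha^i(s,\bx)=-\bar x/(1+T-s)$. It\^o's
formula for $\bar X_s^2/(2(1+T-s))$ gives
\[
\mathcal V^N(0,\bmu)\le
\E\Big[\int_0^T\frac{\bar X_s^2}{2(1+T-s)^2}\,ds+\frac{\bar X_T^2}2\Big]
=\frac{\log(1+T)}{2N}.
\]

Now let $\alpha\in\mathcal A_{\mathrm{dist}}$. By symmetry, \eqref{eq:foc} holds
with $\ba^*=\bp=0$, so \eqref{eq:key} applies with $\bY=\bW_T$. The state
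equations are decoupled, so $u^i_s$ is a function of $W^i$ alone. In
\eqref{eq:key} we may therefore replace $D_ig^N(\bW_T)$ by
\[
q^i:=\E\big[D_ig^N(\bW_T)\mid W^i\big]=\frac1N\,\chi\Big(\frac{W^i_T}N\Big),
\qquad \chi(y):=\E\Big[G'\Big(y+\frac1N\sum_{j\ne i}W^j_T\Big)\Big].
\]
The function $\chi$ is odd and $1$-Lipschitz, so $\E|q^i|^2\le T/N^4$. Completing
the square as before, we get
\[
J(0,\bmu,\alpha)\ge\E[G(\bar W_T)]-\frac{NT}2\sum_i\E|q^i|^2
\ge\frac T{2N}-\frac{3T^2}{8N^2}-\frac{T^2}{2N^2}.
\]
It remains to take the infimum over $\alpha\in\mathcal A_{\mathrm{dist}}$.
\end{proof}

\begin{thebibliography}{SAB+23}

\bibitem[BLM13]{BLM13}
St\'ephane Boucheron, G\'abor Lugosi, and Pascal Massart.
\newblock {\em Concentration inequalities: a nonasymptotic theory of
independence}.
\newblock Oxford University Press, 2013.

\bibitem[BS14]{BS14}
David~B. Brown and James~E. Smith.
\newblock Information relaxations, duality, and convex stochastic dynamic
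programs.
\newblock {\em Operations Research}, 62(6):1394--1415, 2014.

\bibitem[BV04]{BV04}
Stephen Boyd and Lieven Vandenberghe.
\newblock {\em Convex optimization}.
\newblock Cambridge University Press, 2004.

\bibitem[CD18]{CD18}
Ren\'e Carmona and Fran\c{c}ois Delarue.
\newblock {\em Probabilistic theory of mean field games with applications
I--II}.
\newblock Springer, 2018.

\bibitem[Dev25]{Dev25}
Elise Devey.
\newblock Approximately optimal distributed controls for high-dimensional
stochastic systems with pairwise interaction through controls.
\newblock arXiv:2510.23537, 2025.

\bibitem[HMC06]{HMC06}
Minyi Huang, Roland~P. Malham\'e, and Peter~E. Caines.
\newblock Large population stochastic dynamic games: closed-loop McKean--Vlasov
systems and the Nash certainty equivalence principle.
\newblock {\em Communications in Information and Systems}, 6(3):221--252, 2006.

\bibitem[JL25]{JL25}
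Joe Jackson and Daniel Lacker.
\newblock Approximately optimal distributed stochastic controls beyond the mean
field setting.
\newblock {\em The Annals of Applied Probability}, 35(1):251--308, 2025.
\newblock Numbering as in arXiv:2301.02901.

\bibitem[LL07]{LL07}
Jean-Michel Lasry and Pierre-Louis Lions.
\newblock Mean field games.
\newblock {\em Japanese Journal of Mathematics}, 2:229--260, 2007.

\bibitem[LMY24]{LMY24}
Daniel Lacker, Sumit Mukherjee, and Lane~Chun Yeung.
\newblock Mean field approximations via log-concavity.
\newblock {\em International Mathematics Research Notices}, 2024.
\newblock Numbering as in arXiv:2206.01260.

\bibitem[SAB+23]{SAB+23}
Adrien S\'eguret, Cl\'emence Alasseur, J.~Fr\'ed\'eric Bonnans, Antonio
De~Paola, Nadia Oudjane, and Vincenzo Trovato.
\newblock Decomposition of convex high dimensional aggregative stochastic control
problems.
\newblock {\em Applied Mathematics \& Optimization}, 88(1), 2023.

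\end{thebibliography}

\end{document}
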